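# Continuous Karhunen–Loève modes for anisotropic random fields: eigenvalue crossings and the exceptional ranks 4, 8 and 32

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parametric Proper Orthogonal Decomposition is continuous when the $n$th and $(n+1)$th covariance eigenvalues never meet. We ask whether this holds for a smooth random field with variable correlation lengths and principal axes, and how many continuous modes reproduce its optimal rank-$n$ error up to a constant factor. We determine this number in two and three dimensions, for every $n$, every bounded domain and every smooth nondegenerate field. In the plane, $n$ modes suffice if and only if $n\in\{1,4,8,32\}$, and every other rank needs exactly $n+1$. In space, the number is $n+3$ for all $n\ge5$. In dimension $d$, $d(d-1)/2$ extra modes always suffice, and this bound is optimal. It follows that the spectral gap closes at every non-exceptional rank, whereas at the exceptional ranks there are fields for which it never closes. Consequences for deep learning surrogates are also discussed.

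## 1 Introduction

Low-rank approximation is the usual way of reducing a random field to finitely many coefficients. If $X$ is a square-integrable random element of $L^2(\Omega)$, the $n$-dimensional subspace with the smallest mean squared projection error is spanned by $n$ leading eigenfunctions of its covariance operator. This is the Proper Orthogonal Decomposition (POD), or truncated Karhunen–Loève expansion. In applications the covariance is seldom known exactly, and one would like to have the modes as functions of its parameters.

### 1.1 Parameter dependent covariances

Franco [1, Theorems 7–8, Corollary 3.1] proved that parametric POD is always measurable, and that it admits a continuous basis on a contractible parameter space under the *gap condition* $\lambda_n^\xi>\lambda_{n+1}^\xi$. He deduced worst-case guarantees for neural network surrogates, and suggested that the gap might guide the choice of $n$. Continuity of the scaled modes is also a standing assumption in [2]. Oversampled random sketches give probabilistic guarantees without a gap [3], but do not identify the least number of modes.

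This raises a concrete question. Consider *geometric anisotropy*, that is, the fields $X_\xi(z)=Y(\xi z)$ with $\xi$ positive definite. The basic example has covariance $\exp(-|\xi(z-z')|^2)$. **At which ranks can this family have a gap, and how many continuous modes does it need?**

On a symmetric domain, crossings are to be expected. We show that they are forced on every domain, except at $n=1$ and at the planar ranks $4$, $8$ and $32$. The same four ranks are the only ones at which $n$ continuous modes can be quasi-optimal. In two and three dimensions we find the exact number of modes for every rank.

Several ingredients are known.

- For long correlation lengths, the modes become polynomials [4, 5]. These works treat isotropic scaling; see [6] for anisotropic data.
- A sign change of an eigenvector along a loop forces a crossing [7, 8]. Friedland, Robbin and Sylvester [9] obtained crossings in linear families of matrices from Adams' theorem.
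- The sets of monomials that appear below are the corner cuts of Onn and Sturmfels [10].
- Stiefel–Whitney classes were used to bound the dimension of interpolation spaces in [11].

We are not aware of earlier work that determines the number of continuous modes, or the ranks with forced crossings, for these families.

### 1.2 Outline of the paper

Section 2 fixes the notation and collects preliminary facts. Section 3 contains the results, the main one being Theorem 3. Section 4 concerns neural network surrogates, and Section 5 lists what remains open. A counting lemma and the proof of a preliminary estimate are given in the Appendices.

## 2 Preliminaries and notation

**Notation for random fields.** Fix $d\ge2$, $n\ge1$ and a nonempty bounded open set $\Omega\subset\mathbb R^d$. Let $H=L^2(\Omega)$, with real scalars.

A field $Y:\mathbb R^d\to L^2(\mathbb P)$ is *admissible* if it is of class $C^{n+1}$ and, at every $x$, the random variables $\partial^\alpha Y(x)$, $|\alpha|\le n$, are linearly independent. A centered stationary field is admissible whenever it has a spectral density with finite moments of order $2n+2$. Indeed, the variance of $\sum c_\alpha\partial^\alpha Y(x)$ is the integral of $|\sum c_\alpha(i\zeta)^\alpha|^2$ against that density. This covers the squared exponential covariance and the Matérn covariances with $\nu>n+1$.

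Unless stated otherwise, $Y$ is admissible. We set
$$\Xi=\{\xi\in\mathbb R^{d\times d}:\ \xi=\xi^\top,\ 0<\xi\le I\},\qquad X_\xi(z)=Y(\xi z).$$
The eigenvalues of $\xi$ are the inverse correlation lengths. Let $\lambda_1^\xi\ge\lambda_2^\xi\ge\dots$ be the eigenvalues of the uncentered covariance operator of $X_\xi$ on $H$. For a finite-dimensional subspace $V\subset H$, put
$$\mathcal E(\xi,V)=\mathbb E^{1/2}\operatorname{dist}(X_\xi,V)^2,\qquad \mathcal E_n(\xi)=\min_{\dim V\le n}\mathcal E(\xi,V)=\Big(\sum_{i>n}\lambda_i^\xi\Big)^{1/2}.$$

We define $m(n)$ as the least $m$ for which there are continuous maps $v_1,\dots,v_m:\Xi\to H$ and a constant $C$ such that
$$\mathcal E\big(\xi,\operatorname{span}\{v_1(\xi),\dots,v_m(\xi)\}\big)\le C\,\mathcal E_n(\xi)\qquad\forall\xi\in\Xi.\tag{1}$$
Throughout, positive constants $c,C$ may depend on $n$, $\Omega$, $Y$ and on fixed auxiliary choices, but never on $\xi$.

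**Notation for corner cuts.** Let $\mathbb N=\{0,1,\dots\}$, and let $\mathbf e_i$ be the coordinate vectors. A set $\Lambda\subset\mathbb N^d$ with $n$ elements is a *corner cut* if, for some weights $\omega\in(0,\infty)^d$,
$$\tau_-:=\max_{\alpha\in\Lambda}\omega\cdot\alpha\ <\ \min_{\beta\notin\Lambda}\omega\cdot\beta=:\tau_+.$$
This is an open condition on $\omega$. Corner cuts are downward closed. Hence their elements satisfy $|\alpha|<n$, and there are finitely many of them. We write $\deg\Lambda=\sum_{\alpha\in\Lambda}|\alpha|$.

A corner cut is *adapted* to $t\in(0,1]^d$ if
$$s_n:=\min_{\alpha\in\Lambda}t^\alpha\ \ge\ \max_{\beta\notin\Lambda}t^\beta=:s_{n+1}.$$
An adapted cut always exists. To see this, approximate $-\log t$ by positive weights with rationally independent entries, and pass to a subsequence along which the cut is constant. The numbers $s_n$ and $s_{n+1}$ are the $n$th and $(n+1)$th largest of the $t^\alpha$.

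### 2.1 Polynomial approximation of the modes

For $R\in O(d)$, let $p_\alpha^R(z)=(R^\top z)^\alpha$, and let $\eta^R_\alpha$ be the Taylor coefficients of $y\mapsto Y(Ry)$ at the origin. Put
$$E_\Lambda(R)=\operatorname{span}\{p^R_\alpha:\alpha\in\Lambda\}\subset H.$$
The following is an anisotropic and uniform version of the flat limit estimates in [4, 5].

**Lemma 2.1.** *Let $\xi=R\operatorname{diag}(t)R^\top\in\Xi$, and let $\Lambda$ be adapted to $t$. Then:*

i) $\mathbb E^{1/2}\big\|X_\xi-\sum_{\alpha\in\Lambda}t^\alpha\eta_\alpha^Rp_\alpha^R\big\|^2\le Cs_{n+1}$;

ii) $cs_{n+1}\le\mathcal E_n(\xi)\le Cs_{n+1}$;

iii) $\mathbb E^{1/2}\langle X_\xi,f\rangle^2\ge cs_n-Cs_{n+1}$ *for every unit vector* $f\in E_\Lambda(R)$.

*Proof.* See Appendix B. ∎

### 2.2 Bundles over the flag manifold

Let $F=O(d)/\{\pm1\}^d$ be the real flag manifold. Let $x_i\in H^1(F;\mathbb F_2)$ be the first Stiefel–Whitney class of the line bundle spanned by the $i$th column of $R$.

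By Borel's theorem [12], $H^*(F;\mathbb F_2)$ is the quotient of $\mathbb F_2[x_1,\dots,x_d]$ by the homogeneous components of the relation $\prod_i(1+x_i)=1$. In this ring:

- the only linear relation is $x_1+\dots+x_d=0$;
- $x_i^d=0$ for every $i$;
- $x_1^{d-1}x_2^{d-2}\cdots x_{d-1}\ne0$, and the same holds after any permutation of the variables.

The spaces $E_\Lambda(R)$ form a vector bundle $E_\Lambda$ over $F$. Changing the sign of the $i$th column multiplies $p^R_\alpha$ by $(-1)^{\alpha_i}$. Therefore the total Stiefel–Whitney class is
$$w(E_\Lambda)=\prod_{\alpha\in\Lambda}(1+\alpha_1x_1+\dots+\alpha_dx_d).\tag{2}$$
We write $\bar w=w^{-1}$. If a bundle of rank $n$ embeds in a trivial bundle of rank $m$, its complement has class $\bar w$, so that $\bar w_k=0$ for $k>m-n$ [13].

## 3 Continuous modes and eigenvalue crossings

A simple example shows the mechanism. Take $d=n=2$, and let the field vary slowly in a direction $\theta$ and far more slowly across it. The two leading modes are then close to spanning $1$ and $\theta\cdot z$. Rotating $\theta$ by half a turn restores the covariance but reverses the second function, so no basis of this plane can be continuous along the loop.

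For larger $n$, different rates of degeneration of the correlation lengths select different corner cuts. All of them must be handled by the same modes.

### 3.1 General results

**Theorem 1 (Obstruction).** *Let $\Lambda$ be a corner cut with weights $\omega$, and set*
$$\xi_\varepsilon(R)=R\operatorname{diag}(\varepsilon^{\omega_1},\dots,\varepsilon^{\omega_d})R^\top.$$
*Suppose that $\bar w_k(E_\Lambda)\neq0$ and $m<n+k$. For all sufficiently small $\varepsilon>0$ and all continuous $v_1,\dots,v_m:F\to H$,*
$$\sup_{R}\mathcal E\big(\xi_\varepsilon(R),\operatorname{span}\{v_i(R)\}\big)\ge c\,\varepsilon^{\tau_-},\qquad\sup_R\mathcal E_n(\xi_\varepsilon(R))\le C\varepsilon^{\tau_+}.$$
*The constants and the range of $\varepsilon$ do not depend on the $v_i$. In particular, $m(n)\ge n+k$.*

*Proof.* The map $\xi_\varepsilon$ is well defined and continuous on $F$. The cut $\Lambda$ is adapted to its eigenvalues, with $s_n=\varepsilon^{\tau_-}$ and $s_{n+1}=\varepsilon^{\tau_+}$. The second bound is thus Lemma 2.1(ii).

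Consider the bundle map $E_\Lambda\to F\times\mathbb R^m$ given by $f\mapsto(\langle f,v_i(R)\rangle)_{i}$. By Section 2.2 it cannot be injective on every fiber. Hence, for some $R$, there is a unit vector $f\in E_\Lambda(R)$ orthogonal to all the $v_i(R)$. The projection error at this point is at least $\mathbb E^{1/2}\langle X_{\xi_\varepsilon(R)},f\rangle^2$. Lemma 2.1(iii) now gives the first bound for small $\varepsilon$. Since $\tau_-<\tau_+$, inequality (1) cannot hold. ∎

For the converse direction, let $\mathcal P$ be the space of real polynomials of degree less than $n$. Let $\pi_\Lambda f\in\mathbb R^\Lambda$ list the coefficients of $f$ with exponents in $\Lambda$. We call a subspace $W\subset\mathcal P$ *poised* if
$$W\ni f\mapsto\pi_\Lambda(f\circ R)\in\mathbb R^\Lambda\quad\text{is onto}\tag{3}$$
for every corner cut $\Lambda$ and every $R\in O(d)$.

**Theorem 2 (Construction).** *If $W$ is poised, the spaces $V_\xi=\{f(\xi\,\cdot):f\in W\}$ satisfy $\mathcal E(\xi,V_\xi)\le C\mathcal E_n(\xi)$ on $\Xi$. In particular, $m(n)\le\dim W$. Moreover, $n+\binom d2$ generic elements of $\mathcal P$ span a poised space.*

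*Proof.* Since $O(d)$ is compact and there are finitely many cuts, the maps (3) have uniformly bounded right inverses. Let $\xi=R\operatorname{diag}(t)R^\top$ and let $\Lambda$ be adapted to $t$. For each $\alpha\in\Lambda$ there is $g_\alpha\in W$ with
$$g_\alpha(Ry)=y^\alpha+\sum_{\beta\notin\Lambda}c_{\alpha\beta}y^\beta,\qquad|c_{\alpha\beta}|\le C.$$
Taking $y=\operatorname{diag}(t)R^\top z$ gives $\|g_\alpha(\xi\,\cdot)-t^\alpha p_\alpha^R\|\le Cs_{n+1}$. The random function $\sum_{\alpha\in\Lambda}\eta_\alpha^Rg_\alpha(\xi\,\cdot)$ takes values in $V_\xi$. By Lemma 2.1(i)–(ii), its mean square distance from $X_\xi$ is at most $C\mathcal E_n(\xi)$.

For the last claim, fix $\Lambda$. For each $R$, the map
$$(f_1,\dots,f_m)\mapsto[\pi_\Lambda(f_j\circ R)]_j$$
is a linear surjection from $\mathcal P^m$ onto the $n\times m$ matrices. Those of rank less than $n$ have codimension $m-n+1$. As $R$ varies, the tuples violating (3) therefore form a semialgebraic set of codimension at least $m-n+1-\dim O(d)$. This is positive for $m=n+\binom d2$. ∎

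The modes in Theorem 2 do not depend on $Y$. Starting from a basis of $W$, the Gram–Schmidt procedure makes them orthonormal and real analytic in $\xi$.

### 3.2 The number of continuous modes

We call the rank $n$ *exceptional* if $n=1$, or if $d=2$ and $n\in\{4,8,32\}$.

**Theorem 3.** *For every $\Omega$ and every admissible $Y$, the following hold.*

i) *One has $n\le m(n)\le n+\binom d2$, and $m(n)=n$ if and only if $n$ is exceptional.*

ii) *If $d=2$, then $m(n)=n+1$ for all $n\notin\{1,4,8,32\}$.*

iii) *If $d=3$, then $m(n)=n+2$ for $n=2,3,4$, and $m(n)=n+3$ for all $n\ge5$.*

iv) *For every $d$, one has $m(n)=n+\binom d2$ for all $n$ in an infinite arithmetic progression.*

*Proof.* The two inequalities in (i) follow from Theorem 1 with $k=0$ and from Theorem 2. For $n=1$, the constants form a poised space.

We shall use the sets
$$\Lambda(k;\ell_2,\dots,\ell_d)=\{j\mathbf e_1:0\le j<k\}\cup\bigcup_{i\ge2}\{j\mathbf e_1+\mathbf e_i:0\le j<\ell_i\},$$
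where $k\ge1$ and $0\le2\ell_i\le k$. They are corner cuts of size $k+\sum\ell_i$, since they equal $\{\alpha:\omega\cdot\alpha<k\}$ for $\omega=(1,k-\ell_2,\dots,k-\ell_d)$. By (2), their class is
$$w=(1+x_1)^{\lfloor k/2\rfloor}\prod_{i\ge2}(1+x_i)^{\lceil\ell_i/2\rceil}(1+x_1+x_i)^{\lfloor\ell_i/2\rfloor}.\tag{4}$$
When all $\ell_i$ vanish, we speak of an *axis cut*.

**Step 1.** *If $n$ is not exceptional, some corner cut has $\bar w_1=w_1\ne0$. Hence $m(n)>n$.*

For $d=2$ we have $x_1=x_2\neq0$, so $w_1(E_\Lambda)=(\deg\Lambda)x_1$. Lemma A.1 provides a cut of odd degree.

Let $d\ge3$. For $n=2$, the axis cut has $w_1=x_1\neq0$. For $n\ge3$, the cut $\Lambda(n-1;1,0,\dots,0)$ has $w_1=\lfloor(n-1)/2\rfloor x_1+x_2\ne0$.

**Step 2.** *If $d=2$ and $n\in\{4,8,32\}$, there is a poised space of dimension $n$.*

The plan is to find a rotation invariant space, so that only $R=I$ needs to be checked.

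For irrational $\kappa>1$, let $\Lambda_\kappa$ consist of the $n$ lattice points with the smallest values of $\alpha_1+\kappa\alpha_2$. Up to exchanging the axes, every corner cut is of this form. The points of degree $r$ in $\Lambda_\kappa$ are the $(r-j,j)$ with $0\le j<h_r$, for some integer $h_r$.

A *labelling* of $\Lambda_\kappa$ is a family of sets
$$S_r\subset\{-r,-r+2,\dots,r\},\qquad|S_r|=h_r.$$
Its *multiplicities* are the numbers $c_l=\#\{r:l\in S_r\}$. We claim that all the $\Lambda_\kappa$ have labellings with the same multiplicities, and that these can be chosen with $c_l=c_{-l}$.

For $\kappa$ close to $1$, the cut contains all points of degree less than some $r_0$, and $h_{r_0}$ points of degree $r_0$. For $n=4,8,32$, the pair $(r_0,h_{r_0})$ is $(2,1)$, $(3,2)$, $(7,4)$. Choose $S_{r_0}=\{0\}$, $\{\pm1\}$, $\{\pm1,\pm3\}$, respectively. The other $S_r$ are forced, and the multiplicities are symmetric.

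As $\kappa$ increases, the cut changes finitely many times. Suppose that it changes at $\kappa=a/b$, with $a>b$ coprime. The points of $\mathbb N^2$ on the critical level line are
$$\gamma_i=\gamma_0+i(a,-b),\qquad0\le i<k.$$
For some $0<j<k$, the cut contains the first $j$ of them before the change, and the last $j$ afterwards. With $q=\max(j,k-j)$, the points $\gamma_0,\dots,\gamma_{k-q-1}$ leave and $\gamma_q,\dots,\gamma_{k-1}$ enter.

The degree of the cut changes by $q(k-q)(a-b)$, which is even by Lemma A.1. We can therefore match leaving and entering points so that matched degrees have the same parity:

- if $q(a-b)$ is even, match $\gamma_i$ with $\gamma_{i+q}$;
- otherwise $a-b$ is odd and $k-q$ is even, so each list has as many even degrees as odd ones.

Let a leaving point $\beta$ be matched with an entering point $\alpha$. Then $|\beta|<|\alpha|$ and, before the change,
$$h_{|\beta|}>\beta_2>\alpha_2\ge h_{|\alpha|}.$$
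So there is some $l\in S_{|\beta|}\setminus S_{|\alpha|}$. Move it from $S_{|\beta|}$ to $S_{|\alpha|}$, where it is an allowed label. The degrees $|\gamma_i|$ are distinct, so these moves do not interfere. They produce a labelling of the new cut with the same multiplicities, which proves the claim.

Now let $u=z_1+iz_2$, and define
$$\phi_{r,l}=u^{(r+l)/2}\bar u^{(r-l)/2},\qquad\mathcal H_l=\operatorname{span}_{\mathbb C}\{\phi_{r,l}:\ |l|\le r<n,\ r\equiv l\bmod 2\}.$$
Rotations act on $\mathcal H_l$ by scalars. An element of $\mathcal Z=\prod_l\mathcal H_l^{c_l}$ is an $n$-tuple $(f_{l,i})$ of complex polynomials. For each cut $\Lambda=\Lambda_\kappa$, consider the polynomial function
$$D_\Lambda=\det[\pi_\Lambda f_{l,i}]\quad\text{on }\mathcal Z.$$

This function is not identically zero. Indeed, evaluate it at the tuple $(\phi_{r,l})_{l\in S_r}$ given by the labelling of $\Lambda$. The matrix is block diagonal, with one square block for each degree $r$. If $f=\sum_{l\in S_r}a_l\phi_{r,l}$ is in the kernel of a block, then $z_2^{h_r}$ divides $f$. Hence $f(\cos\theta,\sin\theta)=\sum a_le^{il\theta}$ vanishes to order $h_r$ at $\theta=0$. This is a Vandermonde system, so all $a_l$ vanish.

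Since $c_l=c_{-l}$, the tuples with $f_{-l,i}=\overline{f_{l,i}}$ form a real form of $\mathcal Z$. The nonzero polynomial $\prod_\Lambda D_\Lambda$ cannot vanish on all of them. Choose one where it does not vanish, and let $W$ be the space of real polynomials in its complex span.

That span is stable under conjugation. Hence $\dim W=n$, and $\pi_\Lambda:W\to\mathbb R^\Lambda$ is bijective for every $\Lambda=\Lambda_\kappa$. Since $W$ is invariant under $SO(2)$, condition (3) holds for all rotations. It holds for reflections too, because composing with $\operatorname{diag}(1,-1)$ only changes signs of coefficients. Finally, exchanging the axes is an element of $O(2)$, so (3) holds for all corner cuts.

Steps 1 and 2 prove (i) and (ii).

**Step 3.** *Statement (iii) holds.*

Let $d=3$, so that $x_1+x_2=x_3$ and $(1+x_1)^4=1$. For $i\in\{2,3\}$,
$$(1+x_1)^{-q}(1+x_i)^{-1}=\begin{cases}(1+x_1^2)(1+x_i+x_i^2),&q\equiv2\pmod4,\\(1+x_1)(1+x_i+x_i^2),&q\equiv3\pmod4.\end{cases}$$
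In both cases the component of degree three is nonzero. Let $n\geq5$.

- If $n\equiv5,6,7,0\pmod8$, the cut $\Lambda(n-1;1,0)$ has $w=(1+x_1)^q(1+x_2)$ with $q=\lfloor(n-1)/2\rfloor$.
- If $n\equiv1,2,3,4\pmod8$, then $n\ge9$. The cut $\Lambda(n-3;2,1)$ has
$$w=(1+x_1)^{q+1}(1+x_2)(1+x_3)^2=(1+x_1)^q(1+x_3),$$
with $q=\lfloor(n-3)/2\rfloor-1$.

In both cases $q\equiv2,3\pmod4$. Thus $\bar w_3\ne0$ and $m(n)=n+3$.

For $n=2,3,4$, the axis cut has $\bar w_2=x_1^2\neq0$, so $m(n)\ge n+2$. Up to permuting the axes, every other corner cut is either contained in $\{0,\mathbf e_1,\mathbf e_2,\mathbf e_3\}$ or equal to $\{0,\mathbf e_1,2\mathbf e_1,\mathbf e_2\}$. The only remaining downward closed set, $\{0,\mathbf e_1,\mathbf e_2,\mathbf e_1+\mathbf e_2\}$, is not a cut, because $\mathbf e_1+\mathbf e_2$ is the midpoint of $2\mathbf e_1$ and $2\mathbf e_2$.

Take $n+2$ elements of $\mathcal P$ that include $1,z_1,z_2,z_3$, and also $|z|^2$ when $n=4$. Their span satisfies (3) for all non-axis cuts and all $R$. By compactness, this persists under small perturbations of the tuple. For an axis cut, (3) depends on only one column of $R$, which ranges over $S^2$. The dimension count of Theorem 2, with $S^2$ in place of $O(d)$, shows that a generic small perturbation spans a poised space. Hence $m(n)=n+2$.

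**Step 4.** *Statement (iv) holds.*

Take $\ell_i=i-2$ and $k=2q$, with $q\ge d$. Then $n=2q+\binom{d-1}2$, and (4) gives $\bar w=(1+x_1)^{-q}\Phi$ with $\Phi$ independent of $q$. Using $x_1^d=0$ and then $\prod_i(1+x_i)^{d-2}=1$, we get
$$x_1^{d-1}\Phi=x_1^{d-1}\prod_{i\ge2}(1+x_i)^{2-i}=x_1^{d-1}\prod_{i\ge2}(1+x_i)^{d-i}.$$
The component of degree $\binom d2$ is $x_1^{d-1}x_2^{d-2}\cdots x_{d-1}\ne0$.

On the other hand, $x_1^{d-1}=((1+x_1)+1)^{d-1}$ is a sum of powers of $1+x_1$. Also, $(1+x_1)^N=1$ when $N\ge d$ is a power of two. Hence $\bar w_{\binom d2}\ne0$ for all $q$ in some residue class modulo $N$, and Theorem 1 applies. ∎

**Remark 1.** For $d=2$ and $n=4$, one can take
$$W=\operatorname{span}\{1,\ |z|^2,\ z_1-z_2|z|^2,\ z_2+z_1|z|^2\}.$$
This space is rotation invariant. It projects bijectively onto the monomials $\{1,z_1,z_1^2,z_2\}$ and $\{1,z_1,z_1^2,z_1^3\}$, which correspond to the two cuts $\Lambda_\kappa$.

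### 3.3 The gap condition

The exceptional ranks are also exactly those at which the hypothesis of [1, Theorem 8] can hold on $\Xi$.

**Theorem 4.** *Let $\Omega$ be arbitrary.*

i) *If $n$ is not exceptional, then for every admissible $Y$ there are arbitrarily small $\xi\in\Xi$ with $\lambda_n^\xi=\lambda_{n+1}^\xi$.*

ii) *If $n$ is exceptional, there is an admissible centered Gaussian field with $\lambda_{n+1}^\xi\le\frac12\lambda_n^\xi$ and $\lambda_n^\xi>0$ for all $\xi\in\Xi$.*

*Proof.* (i) Suppose that the gap holds on $\delta\Xi$ for some $\delta\in(0,1]$. The spectral projection onto the leading $n$ modes is then continuous there. Since $\delta\Xi$ is convex, its ranges form a trivial bundle. We obtain $n$ continuous modes whose error is exactly $\mathcal E_n(\xi)$. For small $\varepsilon$, this contradicts Theorem 1 applied to the cut of Step 1.

(ii) Let $f_1,\dots,f_n$ be a basis of a poised space $W$ of dimension $n$. Let $Y^0$ be a centered Gaussian field with squared exponential covariance. Let $g_1,\dots,g_n$ be independent standard normal variables, independent of $Y^0$. For $\delta>0$, set
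$$Y=\sum_jg_jf_j+\delta Y^0.$$
This field is admissible, because the covariances of the two terms add.

The first term of $X_\xi$ takes values in $V_\xi$. Theorem 2 and Lemma 2.1, applied to $Y^0$, give $\lambda_{n+1}^\xi\le C\delta^2s_{n+1}^2$.

Next, let $\Lambda$ be adapted and let $f=\sum a_jf_j$. The maps (3) are uniformly invertible, so
$$\|f(\xi\,\cdot)\|\ge cs_n|\pi_\Lambda(f\circ R)|\ge c's_n|a|.$$
The $n$th covariance eigenvalue of the first term is the smallest eigenvalue of the Gram matrix of the $f_j(\xi\,\cdot)$. Hence $\lambda_n^\xi\ge(c's_n)^2$. The constants do not depend on $\delta$, and $s_n\ge s_{n+1}$. It remains to take $\delta$ small. ∎

#### 3.3.1 Crossings at a prescribed scale

Theorem 4 finds crossings at long correlation lengths. For the most common covariances, a positive proportion of the ranks have crossings at every scale, and smoothness is not needed. Let $\rho_d=2^{e}$, where $e$ counts the integers $1\le j<d$ congruent to $0,1,2$ or $4$ modulo $8$.

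**Theorem 5.** *Let $\Omega$ be connected, and let $Y$ be centered with covariance $\varphi(|x-x'|)$. Here $\varphi$ is the squared exponential or a Matérn function with $\nu\in\{\frac12,\frac32,\dots\}$. If $\rho_d$ does not divide $\lfloor n/2\rfloor$, then for every $\tau>0$ there is a positive definite $\xi$ with $\operatorname{Tr}\xi=\tau$ and $\lambda_n^\xi=\lambda^\xi_{n+1}$.*

This covers $n\equiv2,3\pmod4$ in the plane, and $n\not\equiv0,1\pmod8$ in space.

*Proof.* Consider first the singular matrices $\xi=\tau\theta\theta^\top$, with $\theta\in S^{d-1}$. The covariance operator vanishes on the orthogonal complement of the functions of $s=\theta\cdot z$. On these functions it acts with kernel $\varphi(\tau|s-s'|)$. The underlying measure is the image of Lebesgue measure on $\Omega$, which is nonatomic and has full support in an open interval.

We use the classical compound kernel argument. The function $\varphi(|\cdot|)$ is a Gaussian or, up to scaling, a convolution power of $e^{-|s|}$. Such functions are totally positive [14]: $\det[\varphi(\tau|s_i-s'_j|)]_{i,j\le k}\ge0$ for increasing tuples $s,s'$. This determinant is the kernel of the $k$th exterior power of the operator, acting on the connected set $\Delta$ of increasing $k$-tuples. It is continuous, and it is positive for $s=s'$ by strict positive definiteness.

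This kernel is irreducible. Indeed, if $\Delta$ is split into two sets of positive measure, their supports share a point $s$, and the kernel is positive near $(s,s)$. By the Perron–Frobenius theorem [15, Theorem XIII.43], the top eigenvalue $\lambda_1\cdots\lambda_k$ is simple, and its eigenfunction has a strict sign almost everywhere. Consequently $\lambda_k>\lambda_{k+1}$ for all $k$, and the unit eigenfunctions $v_i^\theta\in H$ satisfy
$$J_k(\theta):=\int_{\Omega^k}\det[v_i^\theta(z^j)]_{i,j\le k}\prod_{i<j}\theta\cdot(z^j-z^i)\,dz^1\cdots dz^k\ne0.$$

Fix their signs successively by requiring $J_k>0$. They are then continuous in $\theta$. Replacing $\theta$ with $-\theta$ preserves the operator and multiplies the product by $(-1)^{k(k-1)/2}$. It follows that $v_k^{-\theta}=(-1)^{k-1}v_k^\theta$. Over $\mathbb{RP}^{d-1}$, the leading $n$ modes thus span a trivial bundle plus $\lfloor n/2\rfloor$ copies of the tautological line bundle $L$.

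Suppose that the gap holds at all positive definite matrices of trace $\tau$. The homotopy $(1-r)\tau\theta\theta^\top+r\tau I/d$, $0\le r\le1$, then shows that this bundle is trivial. By Adams' theorem [16, Theorem 7.4], $L-1$ has order $\rho_d$ in $\widetilde{KO}(\mathbb{RP}^{d-1})$. Hence $\rho_d$ divides $\lfloor n/2\rfloor$, contrary to the hypothesis. ∎

## 4 Implications for deep learning surrogates

Under the gap condition, networks with $n$ output modes approach the worst-case error of parametric POD [1, Corollary 4.2]. Without it, the loss can be arbitrarily large, even with two parameters and the squared exponential covariance.

**Corollary 4.1.** *Let $Y$ be admissible, let $n$ be non-exceptional, and let $K>0$. There is a continuous map $\xi:[0,1]^2\to\Xi\cup\{0\}$ such that, for all continuous $v_1,\dots,v_n:[0,1]^2\to H$,*
$$\sup_y\mathcal E\big(\xi(y),\operatorname{span}\{v_i(y)\}\big)\ge K\sup_y\mathcal E_n(\xi(y))>0.$$

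*Proof.* Take the cut of Step 1. Since $w_1(E_\Lambda)\ne0$, there is a loop $\theta\mapsto R(\theta)$ in $F$ along which $E_\Lambda$ is not orientable. Identify the square with the unit disk, and set $\xi(re^{i\theta})=r\,\xi_\varepsilon(R(\theta))$.

Multiplication by $r\le1$ does not increase $s_{n+1}$. Thus $\mathcal E_n\le C\varepsilon^{\tau_+}$ on the whole disk, and $\mathcal E_n>0$ away from its center. The proof of Theorem 1, applied to the boundary circle, gives a point with error at least $c\varepsilon^{\tau_-}$. Now take $\varepsilon$ small. ∎

**Remark 2.** The corollary applies to every network with continuous activations, regardless of size and training. Conversely, the modes of Theorem 2 are continuous and lie in the finite-dimensional space $\mathcal P$. On compact subsets of $\Xi$, where $\mathcal E_n$ is bounded below, universal approximation gives networks with $m(n)$ output modes that satisfy (1). The constant can be taken independent of the subset.

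**Remark 3.** In (1), the modes are functions of $\xi$. In the plane, one could instead use the angle of the principal axes as an input in $[0,\pi]$, and accept different modes at $0$ and $\pi$. Theorem 3 does not apply to such multivalued surrogates. The crossings in Theorems 4 and 5 do not depend on the parametrization.

## 5 Conclusions

For geometric anisotropy, the spectral gap cannot in general be secured by choosing the truncation index or the domain. The resulting obstruction is removed by a number of extra modes that is bounded independently of $n$: one in the plane and three in space.

Three points remain open. First, for $d\ge4$ we have not determined $m(n)$ for every $n$. Second, the field in Theorem 4(ii) is not stationary. For the squared exponential covariance, we know that $n=4,8,32$ admit quasi-optimal continuous bases in the plane, but not whether the gap itself can hold throughout $\Xi$. Finally, our constants come from compactness, and we have not estimated their growth with $n$.

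## Appendix A Auxiliary results

**Lemma A.1 (Parity Lemma).** *All corner cuts of size $n$ in $\mathbb N^2$ have even degree if and only if $n\in\{1,4,8,32\}$.*

*Proof.* **Step 1.** *Every other size admits a cut of odd degree.*

The axis cut has degree $\binom n2$, which is odd for $n\equiv2\pmod4$.

For the remaining sizes, let $a,b\ge1$ be coprime with $a+b$ odd. Suppose that the line $b\alpha_1+a\alpha_2=M$ contains exactly two points of $\mathbb N^2$, and that exactly $n-1$ points lie strictly below it. Tilting the line in either direction gives two corner cuts of size $n$ whose degrees differ by $a-b$. One of them has odd degree. We use three kinds of lines.

*(a)* Let $M=ab$. The line is a diagonal of the rectangle $[0,a]\times[0,b]$, so by symmetry $n=(a+1)(b+1)/2$. Taking $b=1$ gives all odd $n\ge3$. Taking $b=2$ gives all multiples of $3$. The pairs $(a,b)=(7,4),(15,4),(16,7),(18,7)$ give $n=20,40,68,76$.

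*(b)* Let $b=4$, $a$ odd, and $M=5a+4j$ with $0\le4j<a$. The two points are $(j,5)$ and $(j+a,1)$. Counting row by row,
$$n=1+6j+\sum_{i=1}^5\lceil ia/4\rceil=\begin{cases}15u+7+6j,&a=4u+1,\\15u+14+6j,&a=4u+3,\end{cases}\qquad0\le j\le u.$$
For $u\ge4$, the ranges belonging to $u$ and $u+2$ leave no gap in their residue class modulo $6$. Hence:

- the first case, with $u$ odd, gives every $n\equiv4\pmod6$ in $[22,28]\cup[52,70]\cup[82,\infty)$;
- the second case, with $u$ even, gives every $n\equiv2\pmod6$ in $[44,56]\cup[74,\infty)$.

*(c)* The line $3\alpha_1+4\alpha_2=16$ contains $(4,1)$ and $(0,4)$, and has $6+4+3+2=15$ points below it. This gives $n=16$.

The multiples of $4$ that are neither divisible by $3$ nor listed in (b) are $4,8,16,20,32,40,68,76$. After (a) and (c), only $4$, $8$ and $32$ remain.

**Step 2.** *For $n=1,4,8,32$, every cut has even degree.*

The case $n=1$ is trivial. Otherwise, by symmetry, it suffices to list the cuts $\Lambda_\kappa$ from the proof of Theorem 3, for irrational $\kappa>1$. Describe a cut by its row lengths $(\ell_0,\ell_1,\dots)$, where $\ell_y$ counts the points with $\alpha_2=y$. Its degree is $\sum_y\big(\binom{\ell_y}2+y\ell_y\big)$. It equals $\Lambda_\kappa$ exactly when
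$$\max_{y:\,\ell_y>0}(\ell_y-1+\kappa y)\le\min_{y\ge0}(\ell_y+\kappa y).$$
These inequalities are affine in $\kappa$, so each claim below can be checked at the endpoints of its interval.

For $\kappa>n-1$, the cut is $(n)$. For $1\le i\le(n-1)/3$ and $|\kappa-(n-2i)|<1$, it is $(n-i,i)$. The degrees are $\binom n2-i(n-1-i)$, with $i=0$ in the first case. They are even when $4$ divides $n$. This covers $\kappa>1$ for $n=4$, $\kappa>3$ for $n=8$, and $\kappa>11$ for $n=32$. The remaining cuts are as follows.

| $n$ | Interval of $\kappa$ | Row lengths | Degree |
|---|---|---|---|
| 8 | $(1,2)$ | $(4,3,1)$ | 14 |
| 8 | $(2,3)$ | $(5,3)$ | 16 |
| 32 | $(1,4/3)$ | $(8,7,6,5,3,2,1)$ | 140 |
| 32 | $(4/3,3/2)$ | $(9,7,6,5,3,2)$ | 142 |
| 32 | $(3/2,5/3)$ | $(9,8,6,5,3,1)$ | 144 |
| 32 | $(5/3,2)$ | $(10,8,6,4,3,1)$ | 146 |
| 32 | $(2,5/2)$ | $(11,9,6,4,2)$ | 154 |
| 32 | $(5/2,3)$ | $(12,9,6,4,1)$ | 160 |
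| 32 | $(3,11/3)$ | $(13,10,6,3)$ | 172 |
| 32 | $(11/3,13/3)$ | $(14,10,6,2)$ | 180 |
| 32 | $(13/3,5)$ | $(15,10,6,1)$ | 190 |
| 32 | $(5+i,6+i)$, $0\le i\le5$ | $(16+i,11,5-i)$ | $206+i(i+9)$ |

All these degrees are even. ∎

## Appendix B Proofs of Section 2

**Proof of Lemma 2.1.** Let $\bar t=\max_it_i$. Since $n\mathbf e_i\notin\Lambda$ for every $i$, we have $\bar t^{\,n}\le s_{n+1}$. Taylor's formula at $y=\operatorname{diag}(t)R^\top z$ gives
$$\mathbb E^{1/2}\|X_\xi-Z\|^2\le C\bar t^{\,n+1},\qquad Z=\sum_{|\alpha|\le n}t^\alpha\eta^R_\alpha p^R_\alpha.\tag{5}$$
The terms of $Z$ with $\alpha\notin\Lambda$ have size at most $Cs_{n+1}$. This proves (i), and with it the upper bound in (ii).

The families $(p_\alpha^R)_{|\alpha|\le n}$ in $H$ and $(\eta_\alpha^R)_{|\alpha|\le n}$ in $L^2(\mathbb P)$ are linearly independent and continuous in $R$. By compactness, the eigenvalues of their Gram matrices lie in a fixed compact subset of $(0,\infty)$. For a unit vector $f\in E_\Lambda(R)$, we thus have
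$$\mathbb E^{1/2}\Big(\sum_{\alpha\in\Lambda}t^\alpha\eta_\alpha^R\langle p_\alpha^R,f\rangle\Big)^2\ge cs_n\Big(\sum_{\alpha\in\Lambda}\langle p_\alpha^R,f\rangle^2\Big)^{1/2}\ge c's_n.$$
Together with (i), this proves (iii).

For the lower bound in (ii), regard a random function $X$ as the operator $f\mapsto\langle X,f\rangle$ from $H$ to $L^2(\mathbb P)$. The singular values of $X_\xi$ are the numbers $(\lambda_i^\xi)^{1/2}$. By the bounds on the Gram matrices, the $(n+1)$th singular value of $Z$ is at least $cs_{n+1}$. Weyl's inequality and (5) give
$$\mathcal E_n(\xi)\ge(\lambda_{n+1}^\xi)^{1/2}\ge(c-C\bar t)\,s_{n+1}.$$
This suffices when $\bar t\le t_0$, for a small fixed $t_0>0$.

Finally, $\mathcal E_n$ is continuous on the compact set of symmetric matrices with $0\le\xi\le I$ and $\|\xi\|\ge t_0$. Suppose that it vanishes at such a $\xi$. Then the variables $Y(\xi z)$, $z\in\Omega$, lie in a subspace of $L^2(\mathbb P)$ of dimension at most $n$. So do their derivatives of orders $0,\dots,n$ along a direction $\theta$ with $\xi\theta\ne0$. By admissibility, these $n+1$ derivatives are linearly independent, a contradiction. Hence $\mathcal E_n\ge c$ on this compact set. Since $s_{n+1}\le1$, the proof is complete. ∎
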